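# When Does the Cubic Law Hold? A Determinant Proof for the Spectrum of Attention-Pooled Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Seddik (2026) states that the sample covariance of attention-pooled token embeddings has limiting spectrum $\kappa(\mathrm{MP}_\delta\boxtimes\mathrm{MP}_\gamma)$, whose Stieltjes transform solves a cubic. The argument replaces the pooled vectors by Gaussian ones and then invokes free probability. We give a short proof of the cubic law that uses no limit theorem of random matrix theory. The expected determinant is an explicit sum, the cubic locates its largest term, and a Taylor bound controls the loss in Jensen's inequality. This proves the law in full for the Gaussian replacement. For the pooled vectors themselves, the statement needs a correction: **it is false under the original assumption of bounded sequence length**. With balanced signs and arbitrary positional correlations, we prove that it holds if and only if the pooling weights satisfy $\|w\|_4/\|w\|_2\to0$. At fixed length we bound its error explicitly.

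## 1 Introduction

Attention pooling turns a sequence of token embeddings into one weighted average. Seddik (2026) introduced a model in which its effect on the spectrum can be studied exactly. Tokens come from a fixed random table of $V$ vectors in dimension $d$, and one observes $N$ pooled sequences of length $T$. Theorem 1 of that paper, on which its edge, sample outlier and sample overlap formulas rest, identifies the limiting spectrum as a free multiplicative convolution of two Marchenko–Pastur laws.

The proof there has two parts. It first replaces the pooled vectors by Gaussian vectors. It then combines the Marchenko–Pastur theorem, asymptotic freeness and the multiplicativity of the $S$-transform. The second part can be replaced by an elementary computation. The first part is invalid when $T=O(1)$, and the theorem as printed is false. We therefore prove it with the hypothesis on $T$ replaced by a necessary and sufficient one.

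We establish: **(1)** the cubic law for the Gaussian replacement, by a self-contained determinant argument (Theorem 1(a) and (c)); **(2)** the same law for pooled vectors with diffuse weights, and an error bound for all weights (Theorem 1(b)); and **(3)** its failure for all other weights, including every choice with bounded $T$, with consequences for the top eigenvector (Theorem 2 and Corollary 3).

**Related work.** The limiting law for products of matrices with independent entries is known (Müller, 2002; Alexeev et al., 2010). Besides free probability, the shortest route we know combines Marchenko and Pastur (1967) with Silverstein (1995). Written out, that route derives an approximate resolvent equation for a general population covariance, bounds its denominators, proves uniqueness of the solution, and inserts the law of the second factor. Yaskov (2016) gives a particularly short resolvent proof for one factor. Our proof treats both factors together and has no approximate equation to stabilize.

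Most of its ingredients have precedents. The expected determinant of a Gaussian product was used with Jensen's inequality to bound channel capacity from above by Shin and Lee (2003). That such expectations depend only on second moments is central to Marcus et al. (2015) and Akemann et al. (2020). Reading a distribution of zeros from polynomial coefficients goes back to Van Assche et al. (1987); see Jalowy et al. (2025), and Neuschel (2014) for the zeros associated with Ginibre products. Exposing a log-determinant one vector at a time is Girko's method (see Bao et al., 2015), and our variance condition is of the type used by Bai and Zhou (2008). Ben Arous et al. (2021) go in the opposite direction to ours, from a known spectrum to the expected determinant. Benaych-Georges and Cabanal-Duvillard (2012) showed that localized sample vectors produce unbounded spectra, which is the mechanism behind Theorem 2. We have not found elsewhere the direct passage from the expected determinant to the random spectrum through Lemma 4, or the dichotomy for pooled embeddings.

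## 2 Sequence Statistical Model

### 2.1 Embedding table

The table is $\mathbf E=[e_1,\dots,e_V]=\mu s^\top+Z$, where $\mu\in\mathbb R^d$ and $s\in\{\pm1\}^V$ has $V/2$ entries of each sign. The entries of $Z\in\mathbb R^{d\times V}$ are independent, with mean $0$, variance $1$ and fourth moment at most a constant $M$. This includes the Gaussian table of Seddik (2026) and the independent-entry extension in Remark 1 there.

### 2.2 Sequence data

Independently of $Z$, draw i.i.d. sign vectors $\xi_1,\dots,\xi_N\in\{\pm1\}^T$, and put $R=\mathbb E\,\xi_n\xi_n^\top$. Given the signs, draw the tokens $x_{n,t}$ independently and uniformly from $\{v:s_v=\xi_{n,t}\}$. For deterministic weights $w\in\mathbb R^T$ with sum $1$, set

$$c_n=\sum_{t=1}^T w_te_{x_{n,t}},\qquad C=[c_1,\dots,c_N],\qquad S=\frac1NCC^\top .$$

We write

$$\kappa=\|w\|^2,\qquad \alpha=w^\top Rw,\qquad \omega=\frac{w}{\|w\|},\qquad \theta=\sum_t\omega_t^4\in\Big[\frac1T,1\Big].$$

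**Assumption 1 (Growth rates).** As $d\to\infty$, $d/V\to\delta\in(0,\infty)$ and $d/N\to\gamma\in(0,\infty)$. The parameters $T,w,\mu$ and the law of $\xi_n$ may depend on $d$ arbitrarily.

This assumption is in force throughout. We call the signs *balanced* if $\mathbb E\,\xi_n=0$. Balance is implicit in the covariance formula of Seddik (2026): if all signs were $+1$, for instance, half of the table would never be used.

### 2.3 Gaussian replacement

Let $S_{\mathrm G}$ be defined as $S$, with $c_n$ replaced by

$$\sqrt\alpha\,g_n\mu+\sqrt{\kappa/V}\,Zy_n,$$

where the $g_n\sim\mathcal N(0,1)$ and $y_n\sim\mathcal N(0,I_V)$ are independent of each other and of $Z$. Given $Z$, these vectors are Gaussian with covariance $\Sigma=\alpha\mu\mu^\top+\kappa ZZ^\top/V$. With $\mu=0$, this is the ensemble analyzed in Appendix A of Seddik (2026).

## 3 Main Results

### 3.1 A real form of the cubic

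For a positive semidefinite $d\times d$ matrix $W$ and $\tau>0$, put

$$F_W(\tau)=\frac1d\operatorname{tr}\big[\tau W(I+\tau W)^{-1}\big].$$

Let $x_*=\min(1,1/\delta,1/\gamma)$. On $(0,x_*)$ the function $(1-x)(1-\delta x)(1-\gamma x)/x$ decreases strictly from $\infty$ to $0$. Hence there is a unique $f=f(\tau)\in(0,x_*)$ with

$$f=\tau(1-f)(1-\delta f)(1-\gamma f).\tag{1}$$

The law $\nu=\mathrm{MP}_\delta\boxtimes\mathrm{MP}_\gamma$ is the compactly supported law with $S$-transform $1/((1+\delta v)(1+\gamma v))$ (Nica and Speicher, 2006). By definition, this means that $\psi(u)=\int\frac{ux}{1-ux}\,d\nu(x)$ has inverse $v\mapsto v/((1+v)(1+\delta v)(1+\gamma v))$. Taking $u=-\tau$, it reads

$$\int\frac{\tau x}{1+\tau x}\,d\nu(x)=f(\tau).\tag{2}$$

In the proof of Theorem 1, free probability only supplies the name of the law in (2).

### 3.2 Limiting spectrum

**Theorem 1 (Bulk law).**

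**(a)** *Almost surely, the empirical spectral distribution of $S_{\mathrm G}/\kappa$ converges weakly to $\nu$.*

**(b)** *Suppose the signs are balanced, and let $\bar\theta=\limsup\theta$. For every $\tau>0$, almost surely,*

$$\limsup_{d\to\infty}\big|F_{S/\kappa}(\tau)-f(\tau)\big|\le\tau\sqrt{\gamma\bar\theta/8}.\tag{3}$$

*If $\theta\to0$, the empirical spectral distribution of $S/\kappa$ converges weakly to $\nu$ almost surely.*

**(c)** *For any $\kappa>0$, the Stieltjes transform $m(z)=\int(\kappa x-z)^{-1}d\nu(x)$ of the dilated law satisfies*

$$\delta\gamma\kappa z^2m^3-\kappa z(\delta+\gamma-2\delta\gamma)m^2-\big(z+\kappa(\delta-1)(1-\gamma)\big)m-1=0.\tag{4}$$

*On $(0,\infty)$ this law has density $\pi^{-1}\lim_{\eta\downarrow0}\Im m(x+i\eta)$. The corresponding transform for the $N\times N$ Gram matrix is $-(1-\gamma)/z+\gamma m(z)$.*

*Proof.* See Appendix A for (a) and (c), and Appendix B for (b). ∎

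The reason for the cubic is visible in one formula. Write $(n)_k=n(n-1)\cdots(n-k+1)$. When $\mu=0$,

$$\mathbb E\det\Big(I+\frac\tau\kappa S_{\mathrm G}\Big)=\sum_k\frac{(d)_k(V)_k(N)_k}{k!}\Big(\frac{\tau}{VN}\Big)^k .$$

The largest term occurs where consecutive terms have ratio close to one. At $k\approx fd$, that condition is (1), with one factor for each of the three dimensions.

### 3.3 Failure at bounded sequence length

**Theorem 2 (Unbounded bulk).** *Suppose $\liminf\theta>0$, as is the case whenever $T=O(1)$. For every $K>0$ there is $c_K>0$ such that, almost surely, at least $c_Kd$ eigenvalues of $S/\kappa$ exceed $K$ for all large $d$. The signs need not be balanced.*

*Proof.* See Appendix C. ∎

Since $\nu$ has compact support, this disproves Theorem 1 of Seddik (2026) as stated, for every admissible choice of parameters. Applied along subsequences, it also shows that $\theta\to0$ is necessary for convergence to $\nu$.

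The case $T=1$ shows what goes wrong. There $S=\sum_v(n_v/N)e_ve_v^\top$, where $n_v$ counts the occurrences of token $v$. These counts are asymptotically Poisson, so a positive fraction of them exceed any given level. The Gaussian replacement erases them.

**Corollary 3 (Top eigenvector).** *Let $Z$ be Gaussian, $T=O(1)$ and $\|\mu\|=O(1)$. Then $\lambda_{\max}(S)/\kappa\to\infty$ almost surely. If $\hat u_S$ is a unit top eigenvector of $S$ and $u$ is any unit vector depending only on $Z$, then $\hat u_S^\top u\to0$ in probability.*

*Proof.* See Appendix D. ∎

One may take $u$ to be the signal direction or the top eigenvector of $\Sigma$. Thus Theorems 3 and 4 of Seddik (2026) do not describe the limit of the top eigenpair of $S$ at bounded $T$. Theorems 2 and 5 there concern the matrix $\Sigma$ and a Rayleigh quotient, and are unaffected.

## 4 Particular Cases: Mean, Causal and Prefix Pooling

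Assume balanced signs. Mean pooling has $\theta=1/T$, so at fixed $T$ the error in (3) is at most $\tau\sqrt{\gamma/(8T)}$. The cubic can therefore be a good approximation without being the limit, which is consistent with the simulations of Seddik (2026).

The harmonic causal weights of that paper satisfy $0\le w_t\le(2+\log T)/T$. Since $\kappa\ge1/T$, we get $\theta\le\max_t\omega_t^2\le(2+\log T)^2/T$. For both mean and harmonic weights, the cubic law thus holds as soon as $T\to\infty$, however slowly. Uniform weights on a prefix of fixed length $L$ have $\theta=1/L$, and for them it fails even when $T\to\infty$.

## 5 Conclusion

The cubic law follows from the largest term of an expected determinant. For pooled embeddings with balanced signs, it is the limiting spectrum exactly when the weights are diffuse.

**Extensions and open problems.** *(i) Bounded length:* we bound the error of the cubic law but do not identify the true limit, and we do not claim that the rate in (3) is sharp. *(ii) Outliers:* it remains to determine how fast $\theta$ must vanish for the top eigenpair to follow the Gaussian predictions.

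## Appendix A. The Cubic from an Expected Determinant (Theorem 1(a) and (c))

We quote two general inequalities.

- *Rank inequality* (Bai and Silverstein, 2010, Theorem A.44). For $d\times N$ matrices $A$ and $B$, the spectral distribution functions of $AA^\top$ and $BB^\top$ differ by at most $\operatorname{rank}(A-B)/d$.
- *Bounded differences* (McDiarmid, 1989). Suppose a function $X$ of $n$ independent variables changes by at most $c$ when one variable changes. Then $\mathbb P(|X-\mathbb EX|\ge x)\le2e^{-2x^2/(nc^2)}$.

**Step 0: Setting.** Let $Y\in\mathbb R^{V\times N}$ be independent of $Z$, with independent columns $y_n$. Denote the rows of $Z$ by $r_i^\top$, and put

$$W=\frac{ZYY^\top Z^\top}{VN},\qquad \sigma=\frac{\tau}{VN},\qquad D=D(\tau)=\det(I_d+\tau W)=\det(I_N+\sigma Y^\top Z^\top ZY).$$

Changing one $r_i$ or one $y_n$ changes $ZY$ by rank at most one. The two inequalities and Borel–Cantelli give, for each monotone $g:[0,\infty)\to[0,1]$,

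$$\tfrac1d\operatorname{tr}g(W)-\tfrac1d\,\mathbb E\operatorname{tr}g(W)\to0\quad\text{almost surely.}\tag{5}$$

For part (a), $Y$ is standard Gaussian, and the rank inequality lets us replace $S_{\mathrm G}/\kappa$ by $W$. We allow more general $Y$ so that Appendix B can reuse the argument.

**Step 1: The expected determinant.** For $J\subset[N]$, let $Y_J$ consist of the columns indexed by $J$, and let $G_J=\det(Y_J^\top Y_J)$, with $G_\emptyset=1$. Expanding in principal minors,

$$D=\sum_J\sigma^{|J|}\det\big((ZY_J)^\top ZY_J\big).$$

Given $Y$, the rows of $ZY_J$ are independent with second-moment matrix $Q=Y_J^\top Y_J$. With $k=|J|$, each $k\times k$ minor of $ZY_J$ therefore has mean square

$$\sum_{\pi,\rho\in\mathfrak S_k}\operatorname{sgn}(\pi\rho)\prod_iQ_{\pi(i)\rho(i)}=k!\,G_J .$$

There are $\binom dk$ such minors, so Cauchy–Binet gives

$$\mathbb E[D\mid Y]=\sum_J\sigma^{|J|}(d)_{|J|}G_J.\tag{6}$$

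Let $\Pi_J$ project onto the orthogonal complement of the columns of $Y_J$. Volume is base times height, so

$$G_{J\cup\{n\}}=G_J\;y_n^\top\Pi_Jy_n\qquad(n\notin J).\tag{7}$$

Suppose every $\mathbb E\,y_ny_n^\top$ is the same orthogonal projection, of rank $p$. For Gaussian $Y$ we have $p=V$. The columns lie in the range of this projection, so the last factor in (7) has conditional mean $p-|J|$ when $G_J\ne0$. Hence $\mathbb EG_J=(p)_{|J|}$, and

$$\mathbb ED=\sum_{k=0}^Na_k(\tau),\qquad a_k(\tau)=\binom Nk(d)_k(p)_k\,\sigma^k.\tag{8}$$

**Step 2: The loss in Jensen's inequality.**

**Lemma 4.** *In the setting of Step 0, suppose that for some $\varepsilon=O(1)$ and all $n$,*

$$\mathbb E\,y_ny_n^\top\preceq2I,\qquad \operatorname{Var}(y_n^\top By_n)\le\varepsilon V^2\quad\text{whenever }0\preceq B\preceq I.\tag{9}$$

*Then*

$$0\le\log\mathbb ED-\mathbb E\log D\le\frac{\varepsilon\tau^2d^2}{2N}+O(1),$$

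*uniformly over such laws of $Y$.*

*Proof.* The first inequality is Jensen's. For the second, call a function of a vector $x$ *$\Gamma$-quadratic* if it equals $c\,(1+x^\top Bx)$ with $c>0$ and $0\preceq B\preceq\Gamma$. Sums and averages of such functions are again $\Gamma$-quadratic, since the new $B$ is a weighted mean of the old ones.

Pairing $J$ with $J\cup\{n\}$ in (6) gives

$$\mathbb E[D\mid Y]=\sum_{J\not\ni n,\ |J|\le d}\sigma^{|J|}(d)_{|J|}G_J\,\big(1+\sigma(d-|J|)\,y_n^\top\Pi_Jy_n\big),$$

which is $\sigma dI$-quadratic in $y_n$. Also, with $U=I+\sigma\sum_{j\ne i}Y^\top r_jr_j^\top Y\succeq I$,

$$D=\det U\,\big(1+\sigma\,r_i^\top YU^{-1}Y^\top r_i\big),$$

which is $\sigma YY^\top$-quadratic in $r_i$.

Reveal $y_1,\dots,y_N,r_1,\dots,r_d$ in this order. Let $\mathbb E_j$ denote expectation given the first $j$ vectors, and put $D_j=\mathbb E_jD$. Averaging over the unrevealed vectors shows that $D_j=c\,(1+q)$ with $q=x^\top Bx$. Here $x$ is the $j$th vector, $c$ and $B$ depend only on earlier vectors, and $B$ obeys the corresponding bound above. Thus $D_{j-1}=c\,(1+\mathbb E_{j-1}q)$. The second derivative of $\log(1+q)$ is at least $-1$ on $[0,\infty)$, so

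$$\log D_{j-1}-\mathbb E_{j-1}\log D_j\le\tfrac12\operatorname{Var}_{j-1}(q).\tag{10}$$

For a column, this variance is at most $(\sigma d)^2\varepsilon V^2=\varepsilon\tau^2d^2/N^2$. For a row, it equals

$$\sum_v(\mathbb EZ_{iv}^4-1)B_{vv}^2+2\sum_{u\ne v}B_{uv}^2\le(M+1)\operatorname{tr}B^2,\tag{11}$$

and $\operatorname{tr}B^2\le\sigma^2\operatorname{tr}[(YY^\top)^2]$. By (9),

$$\mathbb E\operatorname{tr}[(YY^\top)^2]=\sum_{n,n'}\mathbb E(y_n^\top y_{n'})^2\le N(4+\varepsilon)V^2+4N^2V=O(d^3).\tag{12}$$

So each row contributes $O(1/d)$ in expectation. Take expectations in (10) and sum over $j$. ∎

Gaussian columns satisfy (9) with $\varepsilon=2/V$. Let $k(\tau)$ maximize $a_k(\tau)$. The sum (8) has $N+1$ nonnegative terms, so Lemma 4 gives, with $\ell=0$,

$$\log a_{k(\tau)}(\tau)-\ell\tau^2d-o(d)\le\mathbb E\log D(\tau)\le\log a_{k(\tau)}(\tau)+o(d)\qquad(\tau>0).\tag{13}$$

We keep the constant $\ell\ge0$ for use in Appendix B.

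**Step 3: The largest term.** Suppose $p/V\to1$. For $k<\min(d,p,N)$, the ratio

$$\frac{a_{k+1}}{a_k}=\tau\,\frac{d-k}{k+1}\cdot\frac{p-k}{V}\cdot\frac{N-k}{N}$$

decreases in $k$. At $k=\lfloor xd\rfloor$ with $0<x<x_*$, it tends to $\tau(1-x)(1-\delta x)(1-\gamma x)/x$. This limit exceeds $1$ for $x<f(\tau)$ and is less than $1$ for $x>f(\tau)$. Hence $k(\tau)/d\to f(\tau)$.

**Step 4: Differentiating.** The function $h\mapsto\log D(\tau e^h)$ is convex, with slope $d\,F_W(\tau)$ at $0$. Also $a_k(\tau e^h)=e^{hk}a_k(\tau)\le e^{hk}a_{k(\tau)}(\tau)$ for every $k$. For each real $h$, (13) therefore gives

$$h\,\mathbb EF_W(\tau)\le\frac{\mathbb E\log D(\tau e^h)-\mathbb E\log D(\tau)}d\le h\,f(\tau e^h)+\ell\tau^2+o(1).$$

By (1), the derivative of $\log\tau$ with respect to $f$ is at least $1/f+1/(1-f)\ge4$. So $|f(\tau e^h)-f(\tau)|\le|h|/4$, and every limit point $\Delta$ of $\mathbb EF_W(\tau)-f(\tau)$ satisfies $h\Delta\le h^2/4+\ell\tau^2$. Taking $h=2\Delta$ and using (5),

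$$\limsup|F_W(\tau)-f(\tau)|\le\tau\sqrt\ell\quad\text{almost surely.}\tag{14}$$

**Step 5: Identifying the limit.** When $\ell=0$, almost surely $F_W(\tau)\to f(\tau)$ for all rational $\tau>0$. Every subsequential limit of the spectral distributions on $[0,\infty]$ then satisfies (2), for all $\tau$ by continuity. It has no mass at $\infty$, because $f(0+)=0$. Equation (2) determines its Stieltjes transform on the negative axis, and hence determines the measure. This proves (a).

For (c), take $z=-\kappa/\tau$. Then (2) says $f(\tau)=1+zm(z)$, and (1) becomes

$$1+zm=\kappa m\,(1-\delta-\delta zm)(1-\gamma-\gamma zm).$$

This expands to (4), and extends to $\mathbb C\setminus[0,\infty)$ by analyticity. The roots of (4) are locally bounded away from $z=0$. Stieltjes inversion therefore shows that the law is absolutely continuous on $(0,\infty)$, with the stated density. The companion formula holds because the covariance and Gram matrices have the same nonzero eigenvalues. ∎

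## Appendix B. Pooled Vectors (Theorem 1(b))

We verify (13) with $\ell=\gamma\bar\theta/8$. Steps 1 and 2 do not use balance.

**Step 1: Removing the class means.** Let $\mathbf 1_v$ be the $v$th basis vector of $\mathbb R^V$. Let $A$ have columns $A_n=\sum_t\omega_t\mathbf 1_{x_{n,t}}$, so that $C=\sqrt\kappa\,\mathbf EA$. Let $P_\pm$ project onto the vectors that are supported on the class $\pm$ and sum to zero. Put

$$P=P_++P_-,\qquad p=\operatorname{rank}P=V-2,\qquad Y=\sqrt V\,PA .$$

Since $Ps=0$,

$$\frac{C}{\sqrt{\kappa N}}-\frac{ZY}{\sqrt{VN}}=\frac{\mathbf E(I-P)A}{\sqrt N}$$

has rank at most two. We may therefore replace $S/\kappa$ by $W$. The columns of $Y$ are independent, so (5) holds.

**Step 2: Quadratic forms.** Condition on all the signs $\xi$. Then $y_n=\sqrt V\sum_t\omega_tb_t$, where the vectors $b_t=P\mathbf 1_{x_{n,t}}$ are independent and centered, with $\|b_t\|\le1$ and covariance $(2/V)P_{\xi_{n,t}}$. Thus

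$$\mathbb E[y_ny_n^\top\mid\xi]=\sum_t\omega_t^2\,2P_{\xi_{n,t}}\preceq2I.\tag{15}$$

Let $0\preceq B\preceq I$. The variables $b_t^\top Bb_{t'}$ with $t\le t'$ are pairwise uncorrelated. Those with $t=t'$ lie in $[0,1]$, so they have variance at most $1/4$. The others have second moment at most $2/V$. Hence

$$\operatorname{Var}(y_n^\top By_n\mid\xi)\le V^2\Big(\frac14\sum_t\omega_t^4+\frac8V\sum_{t<t'}\omega_t^2\omega_{t'}^2\Big)\le V^2\Big(\frac\theta4+\frac4V\Big).$$

So (9) holds conditionally, with $\varepsilon=\theta/4+4/V$. In particular (12) holds, and Lemma 4 gives

$$\mathbb E\log D\ge\mathbb E\log\mathbb E[D\mid\xi]-\frac{\gamma\bar\theta}8\,\tau^2d-o(d).\tag{16}$$

**Step 3: Averaging over the signs.** By balance and (15), $\mathbb E\,y_ny_n^\top=P$. So (8) holds, and Jensen's inequality gives the upper bound in (13). By (16), it remains to show that, for $k=k(\tau)$,

$$\mathbb E\log\mathbb E[D\mid\xi]\ge\log a_k(\tau)-o(d).\tag{17}$$

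For each $n$, independently choose a position $t$ with probability $\omega_t^2$, and set $\zeta_n=\xi_{n,t}$. The $\zeta_n$ are independent fair signs, they are also independent given $\xi$, and the matrix in (15) equals $\mathbb E[2P_{\zeta_n}\mid\xi]$.

The polynomial $G_J$ is a quadratic form in each column. For independent columns, its mean is thus multilinear in their second-moment matrices. If $j$ of these matrices are $2P_+$ and the other $k-j$ are $2P_-$, then (7) gives the mean

$$\Phi(j)=\prod_{i=0}^{j-1}(p-2i)\prod_{i=0}^{k-j-1}(p-2i),$$

which is nonnegative because $p$ is even. Let $J$ be an independent uniform $k$-subset of $[N]$, and let $X=\#\{n\in J:\zeta_n=1\}\sim\mathrm{Bin}(k,\frac12)$. Keeping only the sets of size $k$ in (6) yields

$$\mathbb E[D\mid\xi]\ge a_k(\tau)\,\frac{\mathbb E[\Phi(X)\mid\xi]}{(p)_k}.$$

The factors of $\Phi(\lceil k/2\rceil)$ are $p,p,p-2,p-2,\dots$, so $\Phi(\lceil k/2\rceil)\ge(p)_k$. Changing $j$ by one replaces a single factor. Since $k/p\to\delta f(\tau)<1$, all factors are comparable to $p$ in the range $|j-k/2|\le d^{2/3}$. Throughout that range, therefore,

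$$\Phi(j)\ge(p)_k\,e^{-O(d^{2/3})}.$$

By Chebyshev's inequality, $X$ lies in this range with probability $1-o(1)$. By Markov's inequality, its conditional probability of doing so given $\xi$ is at least $1/2$, outside an event of probability $o(1)$. Outside that event,

$$\log\mathbb E[D\mid\xi]\ge\log a_k(\tau)-O(d^{2/3}).$$

On that event we use $D\ge1$. Since $1\le a_k(\tau)\le(1+\sigma dV)^N\le e^{\tau d}$, (17) follows.

Now (14) gives (3). When $\bar\theta=0$, Step 5 of Appendix A gives weak convergence. ∎

## Appendix C. Unbounded Bulk (Theorem 2)

Take $Y$ and $W$ from Appendix B, and put $H=YY^\top$.

**Step 1: Frequent tokens.** Let $\theta\ge c>0$ for all large $d$. Since $\theta\le\max_t\omega_t^2$, some position $t$ has $\omega_t^2\ge c$. Choose a class that $\xi_{n,t}$ selects with probability at least $1/2$. Each of its $V/2$ tokens $v$ has $\mathbb P(x_{n,t}=v)\ge1/V$.

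Given the signs and the event $x_{n,t}=v$, the variable $Y_{vn}/\sqrt V$ has mean $\omega_t(1-2/V)$ and variance at most $2/V$. By Chebyshev's inequality, for large $d$,

$$\mathbb P\big(Y_{vn}^2\ge cV/2\big)\ge\frac1{2V}.$$

The columns are independent, so $H_{vv}=\sum_nY_{vn}^2$ stochastically dominates $(cV/2)\,\mathrm{Bin}(N,1/(2V))$. This binomial converges in law to a Poisson variable $L$ of mean $\delta/(2\gamma)$.

**Step 2: From diagonal entries to eigenvalues.** Let $\varphi(x)=(x-K)_+$. The matrix $W$ has the same nonzero eigenvalues as

$$W'=\frac{H^{1/2}Z^\top ZH^{1/2}}{VN},\qquad\text{and}\qquad\mathbb E[W'\mid Y]=\frac{dH}{VN}.$$

Each $W'_{vv}$ is a convex combination of eigenvalues, so $\varphi(W')_{vv}\ge\varphi(W'_{vv})$. A second use of Jensen's inequality gives

$$\mathbb E\operatorname{tr}\varphi(W)\ge\sum_v\mathbb E\,\varphi\Big(\frac{dH_{vv}}{VN}\Big).$$

By Step 1 and Fatou's lemma,

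$$\liminf\frac1d\,\mathbb E\operatorname{tr}\varphi(W)\ge\frac1{2\delta}\,\mathbb E\Big(\frac{\gamma cL}2-K\Big)_+>0.\tag{18}$$

**Step 3: Counting eigenvalues.** By (11), (12) and $(\operatorname{tr}H)^2\le V\operatorname{tr}H^2$,

$$\mathbb E\operatorname{tr}W^2=\frac{\sum_{i,j}\mathbb E(r_i^\top Hr_j)^2}{(VN)^2}\le\frac{d\,(V+M+d)\,\mathbb E\operatorname{tr}H^2}{(VN)^2}=O(d).$$

Let $n_K$ count the eigenvalues of $W$ above $K$. Cauchy–Schwarz gives

$$\big(\mathbb E\operatorname{tr}\varphi(W)\big)^2\le\mathbb E\operatorname{tr}W^2\cdot\mathbb E\,n_K,$$

so $\liminf\mathbb E\,n_K/d>0$ by (18). Apply (5) to the indicator of $(K,\infty)$. The counts for $W$ and $S/\kappa$ differ by at most two, which completes the proof. ∎

## Appendix D. Top Eigenvector (Corollary 3)

The divergence of $\lambda_{\max}(S)/\kappa$ follows from Theorem 2.

Put $\Lambda=T\|\mathbf E\|^2$. The Gaussian bound $\mathbb E\|Z\|\le\sqrt d+\sqrt V$ (Davidson and Szarek, 2001) gives $\Lambda=O_P(d)$. By Cauchy–Schwarz, $\|A_n\|^2\le T$ and $\mathbb E\,A_nA_n^\top\preceq(2T/V)I$. Given $Z$, the vectors $c_n/\sqrt\kappa=\mathbf EA_n$ are therefore i.i.d., with squared norm at most $\Lambda$ and second-moment matrix of norm at most $2\Lambda/V$. Splitting into squared mean and variance,

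$$\mathbb E\big[\|Su/\kappa\|^2\mid Z\big]\le\Big(\frac{2\Lambda}V\Big)^2+\frac{2\Lambda^2}{NV}=O_P(1).$$

Hence $|\hat u_S^\top u|=|\hat u_S^\top Su|/\lambda_{\max}(S)\le\|Su\|/\lambda_{\max}(S)\to0$ in probability. ∎
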